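\documentclass[final,1p,times,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Prescribing the eigenvalues of the coefficient matrix in the $\star$-method via an interlacing theorem for accretive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\star$-method approximates $e^{tA}v$ on an interval by solving a Stein equation built on the Legendre coefficient matrix of the Heaviside function. We determine which spectra this matrix can have when the Legendre polynomials are replaced by arbitrary orthonormal functions in $L^2(-1,1)$. The numbers $\theta_1,\dots,\theta_m$ occur if and only if they have nonnegative real parts and $\sum_j|\arg(1-i\omega\theta_j)|\le|\omega|$ for all real $\omega$. The condition says that the numerical phase never runs ahead of the exact one. We derive it from an extension of the Fan--Pall converse interlacing theorem to matrices with positive semidefinite Hermitian part. When that part has rank at most one, the extension describes all Ritz values of the given matrix, for subspaces of every dimension. We also prove that the phase lag bounds the distance of $e^{i\omega t}$ from the approximation space. Finally, for every space there is one of the same dimension, spanned by functions $t^ke^{i\omega_jt}$ with real $\omega_j$, whose phase lag is no larger at any frequency.
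\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper characterizes the possible eigenvalues of the small matrix on which the $\star$-method for the matrix exponential is built. In the method of Pozza and Zahid \cite{PZ}, which builds on \cite{PVB}, the function $e^{tA}v$ is expanded in Legendre polynomials. The coefficients solve a Stein equation involving $A$ and the coefficient matrix $T$ of the Heaviside function. Once $T$ is in Schur form, the equation reduces to one linear system with matrix $I-\theta_jA$ for each eigenvalue $\theta_j$ of $T$. Lemma~3.6 of \cite{PZ} places these eigenvalues in the closed right half-plane by splitting off a positive semidefinite matrix of rank one from a skew-symmetric one. Such a splitting exists in every orthonormal basis. It is therefore natural to ask: \emph{which eigenvalues can be obtained by changing the basis?}

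This is an inverse Ritz value problem for the Volterra integration operator. For a single basis function the answer is the numerical range of that operator, found by A.~Brown \cite[Problem~166]{Hal}. For Hermitian matrices, Fan and Pall \cite{FP} proved that Cauchy's interlacing inequalities are the only constraints on Ritz values. Results for normal matrices can be found in \cite{FP,Mal,QD}. Less is known for nonnormal matrices. Carden and Embree \cite{CE} give localization regions and analyze the $3\times3$ Jordan block, and Meurant \cite{Meu} studies Ritz values from Krylov subspaces. If the matrix itself is unconstrained, any Ritz values can occur \cite{DTM}. Closest to the present work are the results of Fan and Thompson on dissipative matrices $C$, see \cite{Tho} and also \cite{WCKQ}. They relate the eigenvalues of $C^{-1}C^*$ to their counterparts for a principal submatrix, but do not characterize the eigenvalues of the submatrix itself. We know of no earlier criterion in terms of eigenvalues alone that describes all Ritz values, in all dimensions, for a class of nonnormal matrices.

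Our criterion attaches to a list $\theta=(\theta_1,\dots,\theta_m)$ in the closed right half-plane the \emph{phase}
\begin{equation}\label{eq:phase}
\Phi_\theta(\omega):=\sum_{j=1}^m|\arg(1-i\omega\theta_j)|,\qquad\omega\in\R,
\end{equation}
where $|\arg|\in[0,\pi]$ and $\arg0:=0$. Call a matrix \emph{accretive} if its Hermitian part is positive semidefinite. We prove that an accretive $n\times n$ matrix with eigenvalues $\mu$ and a principal $m\times m$ submatrix with eigenvalues $\theta$ exists exactly when
\begin{equation}\label{eq:interlace}
\Phi_\theta(\omega)\le\Phi_\mu(\omega)\le\Phi_\theta(\omega)+(n-m)\pi\qquad\text{for all }\omega\in\R.
\end{equation}
For purely imaginary lists this is the Fan--Pall theorem. Necessity can also be obtained from Fan's inequalities, one $\omega$ at a time. The new part is the converse, in which one subspace must serve all $\omega$. Its main tool is the theorem of Li and Sze \cite{LS} on totally isotropic subspaces. For the $\star$-method the criterion becomes $\Phi_\theta(\omega)\le|\omega|$.

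The difference $|\omega|-\Phi_\theta(\omega)$ is the phase lag of the method, and we use it to compare bases. We show that a small lag forces the approximation space to be close to $e^{i\omega t}$. We also show that every space is matched or improved, in lag at all frequencies simultaneously, by a trigonometrically fitted space of the same dimension. Galerkin methods with fitted spaces are well known, see, e.g., \cite{LW}, but this optimality property appears to be new.

Section~\ref{sec:form} sets up the $\star$-method in an arbitrary basis. Section~\ref{sec:inter} proves the interlacing theorem, and Section~\ref{sec:spectra} applies it to the coefficient matrix. Section~\ref{sec:error} studies the phase lag. Section~\ref{sec:constr} gives a construction and examples, and Section~\ref{sec:concl} concludes.

\section{Mathematical Formulation}\label{sec:form}

Let $H=L^2(-1,1)$, let $\cP_n$ be the space of polynomials of degree less than $n$, and let $p_0=1/\sqrt2$. The $\star$-product with the Heaviside function $\Theta$ acts on $H$ as the Volterra operator
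\[
(Vx)(t)=\int_{-1}^1\Theta(t-s)x(s)\,ds=\int_{-1}^tx(s)\,ds .
\]
This operator is compact, has spectrum $\{0\}$ and norm $4/\pi$ \cite{Hal}, and satisfies $V+V^*=2p_0p_0^*$. The function $u(t)=e^{(t+1)A}v$ solves $u=v+AVu$.

Let $\varphi_1,\dots,\varphi_m\in H$ be orthonormal. Denote their span by $\cS$, the orthogonal projector onto $\cS$ by $P$, and the isometry $\C^m\to H$ with columns $\varphi_k$ by $J$. The \emph{coefficient matrix} of $\Theta$ in this basis is $T=J^*VJ$, and
\[
T+T^*=2ff^*,\qquad f=J^*p_0 .
\]
The $\star$-method on $\cS$ computes
\begin{equation}\label{eq:stein}
X-TXA^T=\sqrt2\,fv^T,\qquad u_\cS(t)=X^T\big(\varphi_1(t),\dots,\varphi_m(t)\big)^T ,
\end{equation}
which is the Galerkin equation $u_\cS=P(v+AVu_\cS)$.

For $\cS=\cP_m$ this is the method of \cite{PZ} with $M=m+1$ and $A=\tilde A/2$. Indeed, in the notation of that paper, $T_M$ has a zero last row and $T_M\phi_M(-1)=\sqrt2e_1$. Hence the computed coefficients $T_MX$ have a zero last row, and their other rows solve \eqref{eq:stein}.

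Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $T$. As is usual for Galerkin time stepping, we take $v+A\int_{-1}^1u_\cS\,dt$ as the approximation at $t=1$. It equals $r_\cS(A)v$, where
\begin{equation}\label{eq:r}
r_\cS(z)=1+2zf^*(I-zT)^{-1}f=\frac{\det(I+zT^*)}{\det(I-zT)}=\prod_{j=1}^m\frac{1+z\bar\theta_j}{1-z\theta_j}
\end{equation}
is the \emph{stability function}. Factors with $\re\theta_j=0$ are identically one. For $\cS=\cP_m$, it is the diagonal Pad\'e approximant of $e^{2z}$ \cite[Section~IV.5]{HW}.

In the scalar case $A=z$, $v=1$, the exact solution is $e_z(t):=e^{z(t+1)}$. Suppose that $I-zT$ is invertible. Subtracting the Galerkin equation from $Pe_z=P(1+zVe_z)$ gives
\[
Pe_z-u_\cS=zJ(I-zT)^{-1}J^*V(I-P)e_z .
\]
Therefore
\begin{equation}\label{eq:galerkin}
\|e_z-u_\cS\|^2\le\Big(1+\frac{16}{\pi^2}|z|^2\|(I-zT)^{-1}\|^2\Big)\dist(e_z,\cS)^2 .
\end{equation}

We write $\Phi_T$ or $\Phi_\cS$ for the phase \eqref{eq:phase} of the eigenvalues of $T$. The following properties hold for every list in the closed right half-plane.
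\begin{itemize}
\item[(P1)] Each term of \eqref{eq:phase} is nondecreasing in $|\omega|$ on both half-lines. If $\re\theta_j>0$, the term times $\sgn\omega$ is bounded and real analytic on $\R$. If $\re\theta_j=0$, the term equals $\pi$ where $1-i\omega\theta_j<0$ and vanishes elsewhere. Thus a phase is always continuous from the side of the origin, and an inequality between phases that holds outside a finite set holds everywhere.
\item[(P2)] If the list is closed under conjugation, then $\Phi_\theta\le m\pi/2$. Indeed, a real entry contributes at most $\pi/2$ and a conjugate pair at most $\pi$.
\item[(P3)] Since $\im(1-i\omega\theta_j)=-\omega\re\theta_j$, the number $-\sgn(\omega)\Phi_\theta(\omega)$ is an argument of $\prod_j(1-i\omega\theta_j)$.
\end{itemize}
By \eqref{eq:r} and (P3), $r_\cS(i\omega)=\exp(2i\sgn(\omega)\Phi_\cS(\omega))$. Defining the \emph{phase lag} $D_\cS(\omega):=|\omega|-\Phi_\cS(\omega)$, we obtain
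\begin{equation}\label{eq:sin}
|r_\cS(i\omega)-e^{2i\omega}|=2|\sin D_\cS(\omega)| .
\end{equation}

\section{Interlacing for accretive matrices}\label{sec:inter}

A \emph{compression} of $B\in\C^{n\times n}$ is a matrix $J^*BJ$ with $J^*J=I_m$, and its eigenvalues are \emph{Ritz values} of $B$. Let $\cR_n$ be the set of $n\times n$ matrices with $B+B^*=2bb^*$ for some vector $b$, possibly zero. The goal of this section is Theorem~\ref{thm:compress}, which shows that \eqref{eq:interlace} describes all Ritz values of every $B\in\cR_n$. We begin with the triangular model of Liv\v{s}ic \cite{Liv}.

\begin{lem}\label{lem:model}
Every list $\theta$ of $m$ numbers in the closed right half-plane is the spectrum of a matrix $T\in\cR_m$, which is unique up to unitary similarity. If the list is closed under conjugation, $T$ can be chosen real.
\end{lem}
\begin{proof}
Let $T\in\cR_m$ be in upper triangular Schur form with diagonal $\theta$. From $T+T^*=2ff^*$ we read $|f_j|^2=\re\theta_j$ and $t_{jk}=2f_j\bar f_k$ for $j<k$. A diagonal unitary similarity makes all $f_j\ge0$, and $T$ is then determined by $\theta$. Conversely, these formulas define a matrix in $\cR_m$.

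In the real case, use a block triangular matrix with off-diagonal blocks $2f_jf_k^T$. A pair $\theta_j,\bar\theta_j$ is represented by the diagonal block $\left(\begin{smallmatrix}2\re\theta_j&-|\theta_j|\\|\theta_j|&0\end{smallmatrix}\right)$ and the vector $f_j=(\sqrt{2\re\theta_j},0)^T$.
\end{proof}

\begin{lem}\label{lem:nec}
If $T$ is an $m\times m$ compression of an accretive $n\times n$ matrix $B$, then $\Phi_T\le\Phi_B\le\Phi_T+(n-m)\pi$ on $\R$.
\end{lem}
\begin{proof}
By inserting intermediate subspaces, we may assume that $m=n-1$. Let $x$ be a unit vector orthogonal to the range of $J$. Whenever $I-i\omega B$ is invertible, Cramer's rule and (P3) give
\begin{equation}\label{eq:h}
h:=x^*(I-i\omega B)^{-1}x=\frac{\det(I-i\omega T)}{\det(I-i\omega B)}=|h|\,e^{i\sgn(\omega)(\Phi_B(\omega)-\Phi_T(\omega))}.
\end{equation}
With $y=(I-i\omega B)^{-1}x$ we have $h=y^*(I+i\omega B^*)y$, so $\im h=\omega\re(y^*By)$.

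Suppose that $B+B^*$ is positive definite. Then $\Phi_B-\Phi_T$ is continuous, vanishes at the origin, and has positive sine for $\omega\ne0$. Hence it takes values in $[0,\pi)$. In general, apply this to $B+\varepsilon I$ and let $\varepsilon\to0$. The phases converge outside a finite set, and (P1) completes the proof.
\end{proof}

Let $n_+(G)$ and $n_-(G)$ be the numbers of positive and negative eigenvalues of a Hermitian matrix $G$. In the class $\cR_n$, the phase can be read off from an inertia.

\begin{lem}\label{lem:inertia}
Let $B=bb^*+iK$ with $K$ Hermitian. If $\omega\ne0$ and $G=I+\omega K$ is invertible, then
\[
\Phi_B(\omega)=\pi\,n_-(G)+\arctan\big(|\omega|\,b^*G^{-1}b\big).
\]
\end{lem}
\begin{proof}
The matrices $G-is\omega bb^*$, $0\le s\le1$, join $G$ to $I-i\omega B$. Their determinants
\[
\det(G)\,(1-is\omega\,b^*G^{-1}b)
\]
do not vanish. Their eigenvalues therefore lie in the set $\{z\neq0:\ \omega\im z\le0\}$, on which $-\sgn(\omega)|\arg z|$ is a continuous argument of $z$. The sum of $|\arg z|$ over the eigenvalues equals $\pi n_-(G)$ at $s=0$. Following the argument of the determinant up to $s=1$ gives the formula.
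\end{proof}

A subspace $\mathcal X$ is \emph{totally isotropic} for a square matrix $C$ if $x^*Cy=0$ for all $x,y\in\mathcal X$. We use the following result, which is closely related to the convexity of higher rank numerical ranges \cite{Woe,LS}.

\begin{thm}[{Li and Sze \cite[Theorem~3.1]{LS}}]\label{thm:LS}
The largest dimension of a totally isotropic subspace of a complex square matrix $C$ equals the minimum, over $\xi\in[0,2\pi)$, of the number of nonnegative eigenvalues of $e^{i\xi}C+e^{-i\xi}C^*$.
\end{thm}

To obtain real bases we need a supplement, for which we give a direct proof.

\begin{lem}\label{lem:real}
If $C\in\R^{N\times N}$ has a totally isotropic subspace $\mathcal X\subset\C^N$ of dimension $m$, then it has one of real dimension $m$ in $\R^N$.
\end{lem}
\begin{proof}
We first show that for every complex bilinear form $c$ on a space $\mathcal Y$ of complex dimension $k$, the form $\re c$ vanishes on some real subspace $\mathcal Z$ of real dimension $k$. We use induction, the case $k=0$ being trivial. Some nontrivial combination of $c$ and its transpose is singular. Hence there is $y\ne0$ for which the functionals $c(y,\cdot)$ and $c(\cdot,y)$ are linearly dependent. Their common kernel $\mathcal Y'$ has dimension at least $k-1$.

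If $c(y,y)\ne0$, then $y\notin\mathcal Y'$. Scale $y$ so that $c(y,y)$ is imaginary, and add $\R y$ to the subspace found in $\mathcal Y'$. If $c(y,y)=0$, then $y\in\mathcal Y'$. Add $\C y$ to the subspace found in a complement of $\C y$ in $\mathcal Y'$. In both cases the real dimension is at least $k$, which proves the claim.

Now write $\mathcal X=\mathcal X_0\oplus\mathcal Y$ with $\mathcal X_0=\mathcal X\cap\overline{\mathcal X}$. Choose $\mathcal Z\subset\mathcal Y$ as above for $c(x,y)=x^TCy$. For $x,y\in\mathcal X$ we have
\[
(x+\bar x)^TC(y+\bar y)=2\re c(x,y),
\]
and $c(x,y)=0$ if $x$ or $y$ lies in $\mathcal X_0$. Thus the image of $(\mathcal X_0\cap\R^N)+\mathcal Z$ under $x\mapsto x+\bar x$ is totally isotropic. The map is injective on this space: $x+\bar x=0$ implies $x\in\mathcal X_0$, so $x$ is real and hence zero. The image therefore has dimension $m$.
\end{proof}

\begin{thm}\label{thm:compress}
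Let $B\in\cR_n$ and $T\in\cR_m$ with $1\le m\le n$. Then $T=J^*BJ$ for some isometry $J$ if and only if
\[
\Phi_T(\omega)\le\Phi_B(\omega)\le\Phi_T(\omega)+(n-m)\pi\qquad\text{for all }\omega\in\R .
\]
If $B$ and $T$ are real, $J$ can be chosen real.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For the converse, write $B=bb^*+iK$ and $T=ff^*+iL$ with $K,L$ Hermitian, and set
\[
Q_0=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad
Q_1=\begin{pmatrix}K&0\\0&-L\end{pmatrix},\qquad
w=\begin{pmatrix}b\\-f\end{pmatrix}.
\]
Suppose that $w^\perp$ contains an $m$-dimensional subspace that is totally isotropic for $Q_0+iQ_1$, hence for both $Q_0$ and $Q_1$. Isotropy for $Q_0$ makes it the graph $\{(Jx,x):x\in\C^m\}$ of an isometry $J$. Isotropy for $Q_1$ gives $J^*KJ=L$, and orthogonality to $w$ gives $J^*b=f$. Hence $J^*BJ=T$.

By Theorem~\ref{thm:LS}, such a subspace exists if every real combination of $Q_0$ and $Q_1$, restricted to $w^\perp$, has at least $m$ nonnegative eigenvalues. This condition is closed and invariant under positive scaling. It therefore suffices to check it for $Q$ and $-Q$, where
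\[
Q=Q_0+\omega Q_1=G\oplus(-G'),\qquad G=I+\omega K,\quad G'=I+\omega L,
\]
and $\omega\ne0$ is such that $G$ and $G'$ are invertible. Put
\[
a=n_-(G)-n_-(G'),\qquad \gamma=w^*Q^{-1}w=b^*G^{-1}b-f^*(G')^{-1}f .
\]
Then $n_+(Q)=n-a$ and $n_-(Q)=m+a$.

The space $w^\perp$ is the $Q$-orthogonal complement of $y=Q^{-1}w$, and $y^*Qy=\gamma$. Thus restriction to $w^\perp$ removes one positive eigenvalue if $\gamma>0$, and one negative eigenvalue if $\gamma<0$. If $\gamma=0$ and $w\ne0$, it replaces one eigenvalue of each sign by a single zero. If $w=0$, nothing changes. The conditions for $Q$ and $-Q$ are therefore
\begin{equation}\label{eq:count}
a+[\gamma>0]\le n-m,\qquad a-[\gamma<0]\ge0,
\end{equation}
where a bracket equals $1$ if its content is true and $0$ otherwise.

By Lemma~\ref{lem:inertia}, $\Delta:=\Phi_B(\omega)-\Phi_T(\omega)=\pi a+\eta$, where $|\eta|<\pi$ and $\eta$ has the sign of $\gamma$. The left-hand sides in \eqref{eq:count} are thus $\lceil\Delta/\pi\rceil$ and $\lfloor\Delta/\pi\rfloor$. So \eqref{eq:count} is exactly the hypothesis $0\le\Delta\le(n-m)\pi$.

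If $B$ and $T$ are real, we can take $b$ and $f$ real, and $Q_0+iQ_1$ is a real matrix. Lemma~\ref{lem:real}, applied in a real basis of $w^\perp$, then gives a real graph.
\end{proof}

\begin{cor}\label{cor:FP}
Let $\mu$ and $\theta$ be lists of $n$ and $m\le n$ numbers in the closed right half-plane. There is an accretive matrix with eigenvalues $\mu$ whose leading $m\times m$ block has eigenvalues $\theta$ if and only if \eqref{eq:interlace} holds. The matrix can be chosen in $\cR_n$, and real if both lists are closed under conjugation.
\end{cor}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, apply Theorem~\ref{thm:compress} to the matrices of Lemma~\ref{lem:model} and complete $J$ to a unitary, or real orthogonal, matrix.
\end{proof}

An accretive matrix with imaginary spectrum is skew-Hermitian, and its phase is $\pi$ times an eigenvalue counting function. In this case Corollary~\ref{cor:FP} is the theorem of Fan and Pall.

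For a \emph{fixed} accretive matrix $B$, the rank assumption in Theorem~\ref{thm:compress} cannot be relaxed. Let $S=(B+B^*)/2$ have rank at least two, and let $B'=bb^*+iK\in\cR_n$ have the same eigenvalues as $B$. Then $\|b\|^2=\tr S>\|S\|$. The number $b^*B'b/\|b\|^2$ satisfies \eqref{eq:interlace} with $m=1$. Its real part is $\|b\|^2$, so it is not a Ritz value of $B$.

\section{Attainable spectra}\label{sec:spectra}

We now pass from matrices to the operator $V$, with the aim of proving Theorem~\ref{thm:main}. The first step identifies the limit of the phases.

\begin{lem}\label{lem:limit}
Let $\cS_1\subset\cS_2\subset\cdots$ be finite-dimensional subspaces of $H$ with $\cP_n\subset\cS_n$, projectors $P_n$ and coefficient matrices $B_n$. Then $\|P_nVP_n-V\|\to0$ and the spectral radius $\rho(B_n)$ tends to zero. Moreover, $\Phi_{B_n}(\omega)$ increases to $|\omega|$, uniformly on bounded sets.
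\end{lem}
\begin{proof}
The norm convergence follows from the compactness of $V$. Then $\rho(B_n)\to0$ by upper semicontinuity of the spectrum. The eigenvalues $\mu_j$ of $B_n$ satisfy $\re\mu_j\ge0$ and $\sum_j\re\mu_j=\|P_np_0\|^2=1$. If $|\omega|\rho(B_n)\le\varepsilon\le1/2$, then
\[
\Phi_{B_n}(\omega)=\sum_j\arctan\frac{|\omega|\re\mu_j}{1+\omega\im\mu_j}=|\omega|\,(1+O(\varepsilon)),
\]
with an absolute constant. Monotonicity in $n$ follows from Lemma~\ref{lem:nec}.
\end{proof}

\begin{thm}\label{thm:main}
The numbers $\theta_1,\dots,\theta_m$, counted with multiplicity, are the eigenvalues of the coefficient matrix of $\Theta$ for some orthonormal $\varphi_1,\dots,\varphi_m\in L^2(-1,1)$ if and only if all $\re\theta_j\ge0$ and
\begin{equation}\label{eq:main}
\sum_{j=1}^m|\arg(1-i\omega\theta_j)|\le|\omega|\qquad\text{for all }\omega\in\R .
\end{equation}
In that case the $\varphi_k$ can be chosen as finite linear combinations of functions $t^\ell e^{i\zeta t}$ with real $\zeta$. They can be chosen real if the list is closed under conjugation. They can also be chosen as polynomials if all $\re\theta_j>0$ and \eqref{eq:main} is strict for $\omega\ne0$.
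\end{thm}
\begin{proof}
Given $\cS$, put $\cS_n=\cS+\cP_n$. Lemmas~\ref{lem:nec} and \ref{lem:limit} give $\Phi_\cS(\omega)\le\Phi_{\cS_n}(\omega)\le|\omega|$, which proves necessity.

Conversely, assume \eqref{eq:main}. Let $T$ be the matrix of Lemma~\ref{lem:model}, and set $D(\omega)=|\omega|-\Phi_\theta(\omega)\ge0$ and $R=m\pi+1$. We construct a finite compression of $V$ to which Theorem~\ref{thm:compress} applies. The difficulty lies at the frequencies where $D$ vanishes.

Cut $[-R,R]$ at $0$ and at the jumps of $\Phi_\theta$. By (P1), on each of the resulting intervals $D$ agrees with a real analytic function on $\R$. That function differs from $\pm\omega$ by a bounded function, so it is not identically zero. Let $Z$ consist of $0$, the zeros of these functions in the corresponding closed intervals, and the negatives of these zeros. Then $Z$ is finite, and there are $c>0$ and an integer $k\geq1$ with
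\begin{equation}\label{eq:loj}
D(\omega)\ge c\,\dist(\omega,Z)^k,\qquad|\omega|\le R .
\end{equation}

Define
\[
\cS_n=\operatorname{span}\{t^\ell e^{i\zeta t}:\ \zeta\in Z,\ 0\le\ell<n\}.
\]
This space is closed under conjugation, so we may take its coefficient matrix $B_n$ real. Write $D_n=D_{\cS_n}$. By Lemma~\ref{lem:limit}, we can fix $n_0>k$ such that $R\rho(B_{n_0})<1$ and $0\le D_{n_0}\le1$ on $[-R,R]$.

Taylor expansion in $\omega$ at the points of $Z$ gives
\[
\dist(e_{i\omega},\cS_{n_0})=O(\dist(\omega,Z)^{n_0}).
\]
Moreover, $r_\cS(z)-e^{2z}=z\int_{-1}^1(u_\cS-e_z)\,dt$. Together with \eqref{eq:galerkin} and \eqref{eq:sin}, this yields $D_{n_0}(\omega)=O(\dist(\omega,Z)^{n_0})$ on $[-R,R]$. By \eqref{eq:loj} and monotonicity, there is a neighborhood $U$ of $Z$ in $[-R,R]$ such that
\[
D_n\le D_{n_0}\le D\quad\text{on }U,\qquad n\ge n_0 .
\]
On $[-R,R]\setminus U$, the function $D$ has a positive lower bound and $D_n\to0$ uniformly. Hence $\Phi_T\le\Phi_{B_n}$ on $[-R,R]$ for large $n$. For $|\omega|>R$ and $n\ge n_0$, (P1) gives
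\[
\Phi_{B_n}(\omega)\ge R-1=m\pi\ge\Phi_T(\omega).
\]
Finally, if $d=\dim\cS_n\ge2m$, then (P2) gives $\Phi_{B_n}\le d\pi/2\le\Phi_T+(d-m)\pi$.

By Theorem~\ref{thm:compress}, $T$ is a compression of $B_n$ for large $n$, by a real isometry if $T$ is real. This gives the required functions $\varphi_k\in\cS_n$. Under the last assumption of the theorem, $Z=\{0\}$ and $\cS_n=\cP_n$.
\end{proof}

\begin{cor}\label{cor:stab}
\begin{enumerate}
\item[(i)] A rational function $r$ equals $r_\cS$ for some $\cS$ if and only if $r(0)=1$, $r$ has no poles in the closed left half-plane, $|r(i\omega)|=1$ for real $\omega$, and the continuous argument with $\arg r(0)=0$ satisfies $|\arg r(i\omega)|\le2|\omega|$.
\item[(ii)] For $k=1,\dots,m$, let $\theta^{(k)}$ be a list of $k$ numbers in the closed right half-plane, with phase $\Phi_k$. These lists are the spectra of the leading blocks of one coefficient matrix of $\Theta$ if and only if $\Phi_k\le\Phi_{k+1}\le\Phi_k+\pi$ for $k<m$ and $\Phi_m(\omega)\le|\omega|$.
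\end{enumerate}
\end{cor}
\begin{proof}
The first three conditions in (i) say that $r$ is a product of the form \eqref{eq:r} with all $\re\theta_j>0$, and then $|\arg r(i\omega)|=2\Phi_\theta(\omega)$. Discarding imaginary eigenvalues does not change $r_\cS$ and does not increase the phase. So (i) follows from Theorem~\ref{thm:main}.

Necessity in (ii) follows from Lemma~\ref{lem:nec} and Theorem~\ref{thm:main}. For sufficiency, realize $\theta^{(m)}$ by Theorem~\ref{thm:main}. Then apply Theorem~\ref{thm:compress} repeatedly and choose a basis adapted to the resulting nested subspaces.
\end{proof}

\section{Phase error}\label{sec:error}

By \eqref{eq:sin}, the eigenvalues of $T$ determine the error at the end of the interval for oscillatory problems. The next theorem shows that they also control the approximation on the whole interval.

\begin{thm}\label{thm:dist}
For every finite-dimensional $\cS\subset H$ and every real $\omega\ne0$,
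\[
\dist(e_{i\omega},\cS)^2\le\Big(\frac2{|\omega|}+\frac8\pi\Big)D_\cS(\omega).
\]
\end{thm}
\begin{proof}
Let $\delta=\dist(e_{i\omega},\cS)$, which we may assume positive, and let $x=(I-P)e_{i\omega}/\delta$. Put $\cS_n=\cS+\C x+\cP_n$, and let $\cS_n'$ be the orthogonal complement of $x$ in $\cS_n$. Note that $\cS\subset\cS_n'$. By Lemma~\ref{lem:limit},
\[
h_n:=\langle(I-i\omega P_nVP_n)^{-1}x,x\rangle\ \longrightarrow\ h:=\langle y,x\rangle,\qquad y:=(I-i\omega V)^{-1}x .
\]
We have $(Vy)(t)=\int_{-1}^te^{i\omega(t-s)}x(s)\,ds$. Since multiplication by $e^{i\omega t}$ is unitary, $\|Vy\|\le4/\pi$, and $y=x+i\omega Vy$ gives $|h|\le1+4|\omega|/\pi$. Also $|(Vy)(1)|=|\langle x,e_{i\omega}\rangle|=\delta$. Therefore
\[
\im h=\omega\re\langle Vy,y\rangle=\frac\omega2\Big|\int_{-1}^1y\,dt\Big|^2=\frac{\omega\delta^2}2 .
\]
For large $n$, Lemma~\ref{lem:nec} and \eqref{eq:h} now give
\[
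D_\cS(\omega)\ge\Phi_{\cS_n}(\omega)-\Phi_{\cS_n'}(\omega)\ge\big|\sin\big(\Phi_{\cS_n}(\omega)-\Phi_{\cS_n'}(\omega)\big)\big|=\frac{|\im h_n|}{|h_n|}.
\]
In the limit, $D_\cS(\omega)\ge|\omega|\delta^2/(2+8|\omega|/\pi)$, which is the claim.
\end{proof}

The numerator $2$ cannot be decreased. For $\cS=\cP_1$, both sides behave like $2\omega^2/3$ as $\omega\to0$.

\begin{cor}\label{cor:hear}
\begin{enumerate}
\item[(i)] Let $A$ be skew-Hermitian, and let \eqref{eq:stein} be uniquely solvable. Then
\[
\|u-u_\cS\|_{L^2}^2\le\max_{i\omega\in\sigma(A)}\Big(1+\frac{16\omega^2}{\pi^2}\|(I-i\omega T)^{-1}\|^2\Big)\Big(\frac2{|\omega|}+\frac8\pi\Big)D_\cS(\omega)\,\|v\|^2,
\]
with the limiting value at $\omega=0$. This bound depends on the basis only through the eigenvalues of $T$.
\item[(ii)] If $r_\cS(z)=e^{2z}+O(z^{2q+1})$ as $z\to0$, then $\cP_q\subset\cS$. In particular, no $m$-dimensional space other than $\cP_m$ has the eigenvalues of the $m\times m$ Legendre coefficient matrix.
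\end{enumerate}
\end{cor}
\begin{proof}
For (i), diagonalize $A$ unitarily and combine \eqref{eq:galerkin} with Theorem~\ref{thm:dist}. By Lemma~\ref{lem:model}, the resolvent norm is determined by the eigenvalues.

In (ii), \eqref{eq:sin} gives $D_\cS(\omega)=O(|\omega|^{2q+1})$. Hence $(I-P)e_{i\omega}=O(|\omega|^q)$, that is, $(t+1)^\ell\in\cS$ for $\ell<q$. The last statement is the case $q=m$.
\end{proof}

We finally ask which spaces have the least lag. For real $\omega_1,\dots,\omega_m$, not necessarily distinct, call
\[
\cE(\omega_1,\dots,\omega_m):=\ker\prod_{j=1}^m\Big(\frac d{dt}-i\omega_j\Big)
\]
a \emph{trigonometrically fitted space}. The Legendre space is $\cE(0,\dots,0)$.

\begin{thm}\label{thm:dominate}
For every $m$-dimensional $\cS\subset H$ there is an $m$-dimensional trigonometrically fitted space $\cE$ such that
\[
0\le D_\cE(\omega)\le D_\cS(\omega)\qquad\text{for all }\omega\in\R .
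\]
If $\cS$ has a real basis, $\cE$ can be chosen to have one as well.
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{thm:main}. For the second, let $T=J_0^*VJ_0$ be a coefficient matrix for $\cS$.

We may assume that $T$ is invertible. Indeed, an accretive matrix has the same kernel as its adjoint, so $T$ is unitarily similar to $T_0\oplus0$ with $T_0$ invertible or empty. The zero block does not affect the phase. A fitted space for $T_0$ can be enlarged by adding zero frequencies, and this does not decrease its phase.

Write $V=p_0p_0^*+iK$ and $T=ff^*+iL$ with $f=J_0^*p_0$, and consider the set of linear maps
\[
\mathcal M=\{J:\C^m\to H\ :\ J^*KJ=L,\ J^*p_0=f\}.
\]
Every $J\in\mathcal M$ satisfies $J^*VJ=T$ and is therefore injective. Since $K$ is compact, $\mathcal M$ is weakly sequentially closed. For an integer $q\ge1$, the function $\tr\big((J^*J)^q\big)$ is convex, continuous and coercive. It therefore attains its minimum over $\mathcal M$ at some $J_q$. Comparison with $J_0$ gives $\|J_q\|^{2q}\le m$.

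Put $G=J_q^*J_q$. There are finitely many constraints, so the Lagrange multiplier rule applies. It gives $\alpha\in\R$, a Hermitian matrix $\Lambda$ and a vector $c$, not all zero, such that
\begin{equation}\label{eq:lagrange}
\alpha J_qG^{q-1}=KJ_q\Lambda+p_0c^* .
\end{equation}
If $\alpha=0$, then $Vx$ is constant for every column $x$ of $J_q\Lambda$. This forces $x=0$, hence $\Lambda=0$ and $c=0$, a contradiction. So we may take $\alpha=1$.

The matrix $\Lambda G^{1-q}$ is similar to a Hermitian matrix. It thus has a basis of eigenvectors $y_j$ with real eigenvalues, which we denote by $-\omega_j$. Applying \eqref{eq:lagrange} to $G^{1-q}y_j$, we see that $x_j=J_qy_j$ satisfies
\[
x_j=i\omega_jVx_j+\text{const}.
\]
Thus $x_j$ is a multiple of $e^{i\omega_jt}$. The $x_j$ are linearly independent, so the range of $J_q$ is $\cE_q=\cE(\omega_1,\dots,\omega_m)$.

Next we bound the frequencies. The coefficient matrix of $\cE_q$ in the orthonormal basis $J_qG^{-1/2}$ is $T_q=G^{-1/2}TG^{-1/2}$. Hence $\|T_q^{-1}\|\le m\|T^{-1}\|$. On the other hand, $|\omega_j|\,\|Vx_j\|\le2\|x_j\|$ by direct integration. It follows that $|\omega_j|\le2m\|T^{-1}\|$ for all $j$ and $q$.

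Pass to a subsequence $q\to\infty$ along which the frequencies converge, and let $\cE$ be the fitted space of their limits. By continuous dependence of solutions of linear differential equations on the coefficients, suitable bases of $\cE_q$ converge to a basis of $\cE$. Along a further subsequence, $J_q$ therefore converges in norm to some $J\in\mathcal M$ with range in $\cE$ and $\|J\|\le1$.

Let $T_\cE$ be the compression of $V$ to $\cE$. The isometry $x\mapsto(Jx,(I-J^*J)^{1/2}x)$ compresses $T_\cE\oplus0$ to $T$. Lemma~\ref{lem:nec} gives $\Phi_\cS\le\Phi_\cE$, as required.

In the real case, minimize over real $J$. The quadratic constraint is then the real skew-symmetric equation $J^T(iK)J=iL$. Its multiplier is a real skew-symmetric matrix $\Sigma$, so \eqref{eq:lagrange} holds with the Hermitian matrix $\Lambda=i\Sigma$. The rest of the argument is unchanged, and all spaces involved have real bases.
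\end{proof}

Theorem~\ref{thm:dominate} applies, for instance, to splines, mapped polynomials and prolate spheroidal functions. Let $A$ be any skew-Hermitian matrix with $D_\cS(\omega)\le\pi/2$ whenever $i\omega\in\sigma(A)$. By \eqref{eq:sin},
\[
\|e^{2A}v-r_\cE(A)v\|\le\|e^{2A}v-r_\cS(A)v\|\qquad\text{for every }v,
\]
with one space $\cE$ for all such $A$. The comparison concerns the value at $t=1$. We do not claim that $\cE$ also has the smaller $L^2$ error.

\section{Construction and Examples}\label{sec:constr}

\subsection{Algorithms}

The proofs translate into the following procedures. They are stated in exact arithmetic, and their behavior in floating-point arithmetic is not studied here.
\begin{itemize}
\item[\textbf{1.}] \textbf{Testing a list.} Let all $\re\theta_j>0$. The function $|\omega|-\Phi_\theta(\omega)$ vanishes at $0$ and tends to infinity with $|\omega|$. If it takes negative values, its minimum is a critical point. So \eqref{eq:main} needs to be checked only at the at most $2m$ real solutions of
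\[
\sum_{j=1}^m\frac{\re\theta_j}{|1-i\omega\theta_j|^2}=1 .
\]
\item[\textbf{2.}] \textbf{Building a basis.} Form $T$ as in Lemma~\ref{lem:model}. Increase $n$ until the matrix $B_n$ in the proof of Theorem~\ref{thm:main} satisfies the inequalities of Theorem~\ref{thm:compress}. Compute an $m$-dimensional totally isotropic subspace of $Q_0+iQ_1$ in $w^\perp$ by the construction in \cite{LS}, and write it as the graph of $J$. The columns of $J$ are the coordinates of $\varphi_1,\dots,\varphi_m$ in $\cS_n$.
\end{itemize}

\subsection{Examples}

In the following cases, condition \eqref{eq:main} can be worked out by hand.
\begin{itemize}
\item \textbf{One basis function.} The condition reads $\re\theta\ge0$ and $\re(e^{i\omega}\theta)\le\sin(\omega)/\omega$ for $0<|\omega|<\pi$. This is Brown's description of the numerical range $W(V)$.

\item \textbf{One eigenvalue of multiplicity $m$.} Here a single factorization of $I-\theta A$ suffices. Rescaling $\omega$ shows that $\theta$ is attainable exactly when $m\theta\in W(V)$.

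\item \textbf{Real eigenvalues.} Since $\arctan x\le x$ for $x\geq0$, with slope one at the origin, the condition is $\theta_j\ge0$ and $\sum_j\theta_j\le1$.

\item \textbf{Two real basis functions.} The polynomial $x^2-\tau x+\delta$ is the characteristic polynomial of a real coefficient matrix exactly when $\tau,\delta\ge0$ and
\[
\delta\,\omega^2+\tau\,\omega\cot\omega\le1,\qquad0<\omega<\pi .
\]
For $\tau=1$ this gives $\delta\le1/3$. The extreme value belongs to the Legendre basis, while two equal piecewise constants give $\delta=1/4$. For $\tau=0$ it gives $\delta\le1/\pi^2$, attained by $\cos\pi t$ and $\sin\pi t$.
\end{itemize}

\section{Conclusions}\label{sec:concl}

We have described all spectra that the coefficient matrix of the $\star$-method can have in an orthonormal basis of $L^2(-1,1)$. Besides the half-plane condition noted in \cite{PZ}, there is exactly one restriction: the phase of the method must not run ahead of the exact phase. The shifts of the Stein solver can therefore be chosen first, subject to \eqref{eq:main}, and a basis found afterwards. For skew-Hermitian problems, Corollary~\ref{cor:hear} bounds the error of every such basis on the whole interval. If the aim is to minimize the phase lag, Theorem~\ref{thm:dominate} reduces the search over all $m$-dimensional spaces to the choice of $m$ real frequencies.

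The underlying interlacing theorem holds for the whole class of accretive matrices, and it determines the Ritz values of an individual matrix precisely when its Hermitian part has rank at most one. For higher rank, the eigenvalues alone are not enough, and we leave that case open.

\begin{thebibliography}{99}

\bibitem{CE} R. L. Carden, M. Embree, Ritz value localization for non-Hermitian matrices, SIAM J. Matrix Anal. Appl. 33 (2012) 1320--1338.

\bibitem{DTM} J. Duintjer Tebbens, G. Meurant, Any Ritz value behavior is possible for Arnoldi and for GMRES, SIAM J. Matrix Anal. Appl. 33 (2012) 958--978.

\bibitem{FP} K. Fan, G. Pall, Imbedding conditions for Hermitian and normal matrices, Canad. J. Math. 9 (1957) 298--304.

\bibitem{HW} E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996.

\bibitem{Hal} P. R. Halmos, A Hilbert Space Problem Book, 2nd ed., Springer, 1982.

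\bibitem{LS} C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008) 3013--3023; arXiv:0706.1536.

\bibitem{LW} Y.-W. Li, X. Wu, Functionally fitted energy-preserving methods for solving oscillatory nonlinear Hamiltonian systems, SIAM J. Numer. Anal. 54 (2016) 2036--2059.

\bibitem{Liv} M. S. Liv\v{s}ic, On the spectral decomposition of linear non-selfadjoint operators, Mat. Sb. 34(76) (1954) 145--199.

\bibitem{Mal} S. M. Malamud, Inverse spectral problem for normal matrices and the Gauss--Lucas theorem, Trans. Amer. Math. Soc. 357 (2005) 4043--4064.

\bibitem{Meu} G. Meurant, On the location of the Ritz values in the Arnoldi process, Electron. Trans. Numer. Anal. 43 (2015) 188--212.

\bibitem{PVB} S. Pozza, N. Van Buggenhout, A new Legendre polynomial-based approach for non-autonomous linear ODEs, arXiv:2303.11284 (2023).

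\bibitem{PZ} S. Pozza, S. Zahid, Computing the action of a matrix exponential on an interval via the $\star$-product approach, arXiv:2602.17516 (2026).

\bibitem{QD} J. F. Queir\'o, A. L. Duarte, Imbedding conditions for normal matrices, Linear Algebra Appl. 430 (2009) 1806--1811.

\bibitem{Tho} R. C. Thompson, Dissipative matrices and the matrix $A^{-1}A^*$, Houston J. Math. 1 (1975), no.~1.

\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong, L. Qiu, On the phases of a complex matrix, Linear Algebra Appl. 593 (2020) 152--179.

\bibitem{Woe} H. J. Woerdeman, The higher rank numerical range is convex, Linear Multilinear Algebra 56 (2008) 65--67.

\end{thebibliography}

\end{document}
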